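# How Far Can Confidence-Based Cascade Deferral Be from Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade saves computation by calling a larger model only when a deferral rule asks for it. Jitkrittum et al. (2023) derived the Bayes-optimal rule, which needs to know how likely each downstream model is to be right. They showed that, for two models satisfying an ordering assumption, thresholding the population confidence gives the same deferral curve. We remove the assumption and find the exact worst-case gap between the two curves for any number $K$ of models. For arbitrary classifiers, costs and data, a cascade that thresholds population confidence and returns its most confident prediction so far has at most

$$\alpha_K(\beta)=\beta K\big(1-(1-1/\beta)^{1/K}\big)$$

times the optimal error when given $\beta\ge1$ times the budget. This factor is best possible for every $K$ and $\beta$, even among rules that use the whole history of model outputs. The thresholds are explicit, and inexact confidences cost only an additive term. We also obtain sharp budget factors against an oracle that may skip models.

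## 1 Introduction

Running a large classifier on every input is wasteful when a small one would often do. Cascades therefore evaluate models one at a time and stop once a *deferral rule* is satisfied. The usual rule stops when the confidence at hand is high enough.

Jitkrittum et al. [1] showed what this rule overlooks. Their Proposition 3.1 says that optimal deferral compares the two models' probabilities of being correct, and their Lemma F.1 extends this to $K$ models. Their Lemma 4.1 shows that confidence is optimal for two models if it orders the inputs in the same way as this comparison. Specialist models, label noise and distribution shift can each make confidence sub-optimal, and the lemma does not say by how much.

We answer this question with optimal constants. Our contributions are:

(i) We determine the exact worst-case trade-off between error and budget for confidence-based deferral, relative to the Bayes-optimal rule, for every $K$ (Theorem 3.1). Later models need not improve on earlier ones in any sense.

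(ii) We give a one-parameter family of thresholds that attains the trade-off (Theorem 3.2). In particular, the worst-case ratio of risks is exactly $1/(1-(1-1/K)^K)<1.582$.

(iii) When the oracle may skip models, we show that guarantees with error factor at least $2$ are equivalent to a finite search problem (Theorem 4.1). This yields the sharp budget factors $e$ for ordered models and $K/2$ for arbitrary ones.

## 2 Background and Related Work

Let $(x,y)\sim\mathbb P$ be a labelled example, and let $h^{(1)},\dots,h^{(K)}$ be fixed classifiers, with $K\ge2$. Write

$$\eta^{(k)}(x)=\mathbb P\big(y=h^{(k)}(x)\mid x\big).$$

### 2.1 Cascades and Selectors

Running the first $k$ models costs $c^{(k)}$, where $0=c^{(1)}\le\dots\le c^{(K)}$. Put $\delta_k=c^{(k+1)}-c^{(k)}$.

A *selector* $s$ maps $x$ to an index, predicts with $h^{(s(x))}$ and pays $c^{(s(x))}$. For any rule, $\mathrm{err}$ is its misclassification probability, $\mathrm{cost}$ is its expected cost, and $R=\mathrm{err}+\mathrm{cost}$ is its risk. The Bayes-optimal selector of [1] has risk

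$$R^*=\mathbb E_x\min_k\big\{1-\eta^{(k)}(x)+c^{(k)}\big\}.$$

This selector is an oracle, since it knows every $\eta^{(k)}(x)$ before running any model.

### 2.2 Confidence-Based Cascades

Model $k$ reports a confidence $q^{(k)}(x)\in[0,1]$, such as its largest softmax probability. Define

$$\epsilon(x)=\max_k\big|q^{(k)}(x)-\eta^{(k)}(x)\big|,\qquad \epsilon=\mathbb E_x\,\epsilon(x).$$

The case $q^{(k)}=\eta^{(k)}$ is the *population confidence* analysed in [1, §4.1].

Given thresholds $\theta_1,\dots,\theta_{K-1}$, a *confidence cascade* stops at the first stage $k$ with

$$m_k(x):=\max_{i\le k}q^{(i)}(x)\ge\theta_k,$$

or at stage $K$ if there is none. It returns the prediction of a most confident model among those it has run.

A *plain* cascade, as in [1, Algorithm 1], tests $q^{(k)}$ in place of $m_k$ and returns the last prediction. The two versions agree when confidence is non-decreasing along the cascade. We treat plain cascades of arbitrary models in §3.4.

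Our lower bounds hold for all *output-based rules*. Such a rule may be randomised, may know $\mathbb P$, and may use every prediction and confidence seen so far. It must return one of the predictions it has seen.

## 3 Optimal Guarantees for Confidence-Based Deferral

### 3.1 Optimisation Objective

Following the constrained formulation of [1], we compare *deferral curves*:

$$\begin{aligned}
\mathcal E^*(b)&=\inf\{\mathrm{err}(s): s\text{ a selector},\ \mathrm{cost}(s)\le b\},\\
\mathcal E_{\rm conf}(b)&=\inf\{\mathrm{err}(r): r\text{ a confidence cascade},\ \mathrm{cost}(r)\le b\}.
\end{aligned}$$

Define $\mathcal E_{\rm plain}$ in the same way. Selectors and thresholds may be drawn at random, independently of the example. All three curves are therefore convex and non-increasing.

### 3.2 The Exact Gap to the Bayes-Optimal Rule

**Theorem 3.1.** *Let $\beta\ge1$ and $\alpha=\alpha_K(\beta)=\beta K\big(1-(1-1/\beta)^{1/K}\big)$.*

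*(i) For all classifiers, confidences, costs and distributions, and every budget $b>0$,*

$$\mathcal E_{\rm conf}(\beta b)\le\alpha\,\mathcal E^*(b)+(1+\alpha)\,\epsilon .$$

*(ii) For every $K$ and $\beta$, the factor $\alpha$ multiplying $\mathcal E^*(b)$ cannot be reduced. This remains true if $\epsilon=0$ and all output-based rules are allowed.*

(All proofs are in Appendix A.) With population confidence and equal budgets, the error grows by a factor of at most $\alpha_K(1)=K$. Any fixed proportional increase in budget removes the dependence on depth, because

$$\alpha_K(\beta)<\beta\ln\frac{\beta}{\beta-1}\qquad(\beta>1).$$

The right-hand side tends to $1$ as $\beta$ grows. By part (ii), a post-hoc rule trained on model outputs cannot have a better worst-case factor, although it may do better on a given problem.

### 3.3 Explicit Thresholds

Fix $\beta>1$ and $\alpha=\alpha_K(\beta)$. Set $g_0=1$ and $g_K=0$. For $1\le k<K$, let

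$$g_k=\begin{cases}\dfrac{g_{k-1}-\beta\delta_k}{1-\delta_k}&\text{if }g_{k-1}>\beta\delta_k,\\[4pt]0&\text{otherwise.}\end{cases}\tag{1}$$

Draw one number $\Theta$ uniformly from $[\alpha-1,\alpha]$, and use the thresholds

$$\theta_k=\frac12\left(1-\Big(\frac{\alpha-g_k}{\Theta}\Big)^2\right).\tag{2}$$

**Theorem 3.2.** *For every input $x$ and every $k$, the error plus cost of the cascade (2), averaged over $\Theta$ and over $y$ given $x$, is at most*

$$\alpha\big(1-\eta^{(k)}(x)\big)+\beta c^{(k)}+(1+\alpha)\epsilon(x).$$

Intuitively, $g_k$ is the probability of continuing past stage $k$ when all confidences so far are zero. Formula (2) extends this to intermediate confidences. The extension works because the probabilities of two different labels sum to at most one. A moderately confident early model thus limits how well a later model that disagrees with it can do.

Choosing $\beta$ so that $\alpha=\beta$ gives a bound on the unconstrained risk.

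**Corollary 3.3.** *Let $\rho_K=1/(1-(1-1/K)^K)$. Every problem has a deterministic threshold vector with*

$$R\le\rho_KR^*+(1+\rho_K)\epsilon .$$

*For each $K$, there is a problem with $\epsilon=0$ on which every output-based rule has $R\ge\rho_KR^*>0$.*

### 3.4 How Severe Are the Failure Modes?

**Label noise.** The theorems place no restriction on $\mathbb P(y\mid x)$. If the confidences match the noisy probabilities, the bounds hold with $\epsilon=0$ at every noise level.

**Distribution shift.** The law of the thresholds (2) depends only on the costs and on $\beta$, and Theorem 3.2 holds for each input. A shift therefore affects that guarantee only through $\epsilon$, measured under the test distribution.

**Specialists.** A specialist may be worse than its predecessor on some inputs. Theorem 3.1 covers this case because the cascade keeps its most confident prediction. The next result treats cascades that discard it.

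**Proposition 3.4.** *With population confidence, the following hold for arbitrary classifiers, $\beta\ge1$ and $b>0$.*

*(i) If $K=2$, then $\mathcal E_{\rm plain}(\beta b)\le\max\{\tfrac43,\alpha_2(\beta)\}\,\mathcal E^*(b)$. The factor is best possible for every $\beta$.*

*(ii) For every $K$, $\mathcal E_{\rm plain}(\beta b)\le2\alpha_K(\beta)\,\mathcal E^*(b)$.*

Part (i) compares the two rules of [1, Lemma 4.1], with the ordering assumption removed.

### 3.5 Relation to Existing Work

Later work describes optimal multi-stage rules through quality estimates [2] and optimal stopping [3]. Bouchard [4] gives first-order conditions for optimal thresholds. Kotte [5] and Charalampakos et al. [6] prove that thresholds are optimal for two models under invariance or monotonicity assumptions. These results do not bound the worst-case loss to the oracle.

When all population confidences are $0$ or $1$, our problem is a form of ski rental. The constant $\rho_K$ is classical there [7]. Recursion (1) and our geometric lower-bound distribution adapt the classical solution, and related two-parameter trade-offs occur in ski rental with predictions [8].

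The closest general result is due to Ma and Tzamos [9], who obtain the ratio $e/(e-1)$ for stopping a supermartingale with waiting costs. Applied to the smallest conditional error seen so far, their method gives that risk ratio with a rule that accumulates a statistic of the whole confidence path. Our new ingredient is the construction (2). It shows that in classification ordinary thresholds suffice, and that they attain the exact constant at each finite $K$ and each budget ratio.

## 4 From Fixed Cascades to Pools of Models

We now strengthen the oracle. Model $k$ has a stand-alone cost $w_k$, with $w_1=0$ and $w_k>0$ otherwise. A selector pays only for the model it picks.

A confidence cascade now chooses a possibly random list $\pi$ of distinct models, starting with model 1, and pays for every model it runs. An output-based rule also starts with model 1, and may choose each further model adaptively. In this section, risks and deferral curves refer to these costs.

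### 4.1 A Reduction to Search

Let $\preceq$ be a partial order on the models. A problem *respects* $\preceq$ if $k\preceq l$ implies $\eta^{(k)}\le\eta^{(l)}$ everywhere. The trivial order allows arbitrary specialists.

Write $w(\pi)$ for the total cost of a list. Let $Z_k(\pi)$ be its cost up to and including the first model $l\succeq k$. If there is no such model, put $Z_k(\pi)=1+w(\pi)$.

**Theorem 4.1.** *Fix the costs, the order $\preceq$, and numbers $\alpha\ge2$ and $\beta\ge1$. The following are equivalent.*

*(a) Some random list satisfies $1+\mathbb E\,w(\pi)\le\alpha$ and $\mathbb E\,Z_k(\pi)\le\beta w_k$ for all $k$.*

*(b) For every problem respecting $\preceq$, with population confidence, and every selector $s$, some confidence cascade has $R\le\alpha\,\mathrm{err}(s)+\beta\,\mathrm{cost}(s)$.*

*(c) Statement (b) holds with output-based rules in place of confidence cascades.*

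*Under (a), one randomised cascade works for all problems and selectors, and it uses the same threshold at every stage. For general confidences, its bound increases by $(1+\alpha)\epsilon$.*

In this range, the worst case for every pool already occurs with deterministic labels. Choosing models adaptively does not improve it.

### 4.2 Sharp Budget Factors

**Corollary 4.2.** *With population confidence, the following hold for every $b>0$.*

*(i) If $\eta^{(1)}\le\dots\le\eta^{(K)}$ everywhere, then $\mathcal E_{\rm conf}(eb)\le2\,\mathcal E^*(b)$.*

*(ii) For arbitrary models, $\mathcal E_{\rm conf}(Kb/2)\le e^2\,\mathcal E^*(b)$.*

*Both budget factors are optimal. For any smaller factor $\beta$, there is a problem with $\mathcal E^*(b)=0<\mathcal E_{\rm conf}(\beta b)$, where in (i) we take $K$ large enough.*

*The supremum of the ratio of the best cascade risk to $R^*$ is $e$ in (i), taken over all $K$. In (ii) it is $K/2$ for each $K\ge15$.*

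### 4.3 Relation to Existing Work

The underlying search constants are known. The ratio $e$ and the randomly shifted geometric grid come from online bidding [10], and the same ratio appears in multislope ski rental [11]. The ratio $(n+1)/2$ for searching $n$ locations appears in [12, 13]. Theorem 4.1 adds that these guarantees carry over without loss to stochastic labels, where a model's confidence does not certify that the search is finished.

## 5 Numerical Illustration

The table evaluates $\alpha_K(\beta)$ and $\rho_K$. For example, with population confidence, a 10% increase in budget lowers the worst-case error factor for five models from $5$ to about $2.1$.

| | $\beta=1$ | $\beta=1.1$ | $\beta=1.5$ | $\beta=2$ | $\beta=5$ | $\rho_K$ |
|---|---|---|---|---|---|---|
| $K=2$ | 2 | 1.54 | 1.27 | 1.17 | 1.06 | 1.33 |
| $K=3$ | 3 | 1.82 | 1.38 | 1.24 | 1.08 | 1.42 |
| $K=5$ | 5 | 2.10 | 1.48 | 1.29 | 1.09 | 1.49 |
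| $K\to\infty$ | $\infty$ | 2.64 | 1.65 | 1.39 | 1.12 | 1.58 |

## 6 Conclusion and Future Work

We have determined how far confidence-based deferral can fall behind the Bayes-optimal rule at every depth and budget ratio. Explicit thresholds attain the bound, and no rule based on model outputs improves its leading factor.

Two questions remain open. For plain cascades of $K\ge3$ arbitrary models, we determine the error factor only up to a factor of two. For pools of models, Theorem 4.1 does not cover $\alpha<2$.

# Appendix

## A Proofs

For $\beta>1$, put $t=(1-1/\beta)^{1/K}\in(0,1)$. Then

$$\beta=\frac1{1-t^K},\qquad \alpha_K(\beta)=\beta K(1-t)=\frac{K}{1+t+\dots+t^{K-1}}>1.\tag{3}$$

### A.1 Proof of Theorem 3.2

We use three lemmas. The first records the property of classification that we need.

**Lemma A.1.** *Fix $x$ and $k$, and let $q=(\eta^{(k)}(x)-\epsilon(x))_+$. Every model $l$ with $\eta^{(l)}(x)\ge\eta^{(k)}(x)$ has $q^{(l)}(x)\ge q$. Every model $l$ with $q^{(l)}(x)<q$ has $q^{(l)}(x)\le1-q$.*

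*Proof.* The first claim follows from the definition of $\epsilon(x)$. Suppose that $q^{(l)}(x)<q$. Then $q>0$, and the first claim gives $\eta^{(l)}(x)<\eta^{(k)}(x)$. The two models therefore predict different labels, so $\eta^{(l)}(x)\le1-\eta^{(k)}(x)$. Hence $q^{(l)}(x)\le1-\eta^{(k)}(x)+\epsilon(x)=1-q$. ∎

The next lemma holds for any $\alpha>1$ and any sequence $1=g_0\ge g_1\ge\dots\ge g_K=0$. Define

$$L_j=\sum_{k=1}^{j-1}\delta_kg_k+1-g_{j-1},\qquad W(v)=\sum_{k=1}^{K-1}\delta_k\Big(\alpha-\frac{\alpha-g_k}{v}\Big)_+ ,$$

for $1\le j\le K$ and $0<v\le1$, and set $W(0)=0$.

**Lemma A.2.** *Let $0\le m_1\le\dots\le m_K\le1$. Suppose that $q\in[0,1]$ and $j$ satisfy $m_j\ge q$ and $m_k\le1-q$ for all $k<j$. Let $T$ be the first $k$ with $m_k\ge\theta_k$, for the thresholds (2). With $v=\sqrt{(1-2q)_+}$,*

$$\mathbb E_\Theta\big[1-m_T+c^{(T)}\big]\le L_j+\alpha(1-q)+W(v)-(\alpha-1)v .$$

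*Proof.* The index $T$ exists because $\theta_K\le0$.

**Cost.** We have $\mathbb E\,c^{(T)}=\sum_k\delta_k\mathbb P(T>k)$. For $k<j$,

$$\mathbb P(T>k)\le\mathbb P(\theta_k>0)=\mathbb P(\Theta>\alpha-g_k)=g_k .$$

For $k\ge j$, we have $\mathbb P(T>k)\le\mathbb P(\theta_k>q)$. This equals $0$ if $q\ge\frac12$, and $(\alpha-(\alpha-g_k)/v)_+$ otherwise. Thus

$$\mathbb E\,c^{(T)}\le\sum_{k<j}\delta_kg_k+W(v).\tag{4}$$

**Error.** Put $A=\alpha-g_{j-1}\in[\alpha-1,\alpha]$ and $u=1-q$. The event $\Theta\le A$ contributes at most $1-g_{j-1}$ to $\mathbb E[1-m_T]$.

Now suppose that $\Theta>A$. If $T\ge j$, then $1-m_T\le u$. If $T<j$, then $\alpha-g_T\le A$, so

$$1-m_T\le1-\theta_T\le\tfrac12\big(1+A^2/\Theta^2\big).\tag{5}$$

*Case $q<\frac12$.* Here $u=(1+v^2)/2$, and the bound (5) exceeds $u$ only when $\Theta<A/v$. The event $\Theta>A$ therefore contributes at most

$$(\alpha-A)u+\frac12\int_A^{A/v}\Big(\frac{A^2}{\xi^2}-v^2\Big)d\xi=(\alpha-A)u+\frac A2(1-v)^2=\alpha u-Av .$$

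*Case $q\ge\frac12$.* Put $z=\sqrt{2q-1}$, so that $u=(1-z^2)/2$. If $T<j$, then $m_T\le u$, and (5) forces $A/\Theta\ge z$. The event $\Theta>A$ contributes at most

$$(\alpha-A)u+\frac12\int_A^{A/z}\Big(\frac{A^2}{\xi^2}+z^2\Big)d\xi=(\alpha-A)u+\frac A2(1-z^2)=\alpha u .$$

For $z=0$, the upper limit is read as $\infty$.

Both integrands are non-negative, so these bounds remain valid when the upper limit exceeds $\alpha$. Since $A\ge\alpha-1$, and $v=0$ in the second case, we get

$$\mathbb E[1-m_T]\le1-g_{j-1}+\alpha u-(\alpha-1)v .$$

Adding (4) proves the lemma. ∎

**Lemma A.3.** *Let $\beta>1$ and $\alpha=\alpha_K(\beta)$. For any $\delta_1,\dots,\delta_{K-1}\ge0$, the sequence (1) is non-negative and non-increasing. It satisfies*

$$L_j\le\beta c^{(j)}\quad(1\le j\le K),\qquad W(v)\le(\alpha-1)v\quad(0\le v\le1).$$

*Proof.* By induction, $0\le g_{k-1}\le1<\beta$. The first case of (1) then has $\delta_k<1$ and $0<g_k\le g_{k-1}$, which gives monotonicity. In both cases of (1),

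$$L_{k+1}-L_k=g_{k-1}-(1-\delta_k)g_k\le\beta\delta_k,$$

with equality when $g_k>0$. Since $L_1=0$, the first bound follows.

For the second bound, take $v>0$ and write $n=K-1$ and $a=\alpha-1$. The indices with $\alpha-(\alpha-g_k)/v>0$ form an initial segment $\{1,\dots,l\}$, and $g_k>0$ on it. If the segment is empty, then $W(v)=0$. Otherwise, let

$$C=\sum_{k\le l}\delta_k<n,\qquad B=\sum_{k\le l}\delta_kg_k .$$

Then $vW(v)=B-\alpha C(1-v)$, so it suffices to show that

$$B\le\alpha C(1-v)+av^2.\tag{6}$$

**Reduction to equal increments.** For $k\le l$, recursion (1) reads $(\beta-g_k)(1-\delta_k)=\beta-g_{k-1}$. Also $L_{l+1}=\beta C$. Hence

$$B=\beta C-1+g_l=\beta C+(\beta-1)\Big(1-\prod_{k\le l}(1-\delta_k)^{-1}\Big).$$

Pad the product with ones to $n$ factors and apply the AM–GM inequality. This gives

$$B\le\phi(C):=\beta C+(\beta-1)\big(1-(1-C/n)^{-n}\big).$$

**A quadratic bound on $\phi$.** The function $\phi$ is concave on $[0,n)$, with $\phi(0)=0$. By (3), its derivative vanishes at $C_*=n(1-t)$, and $\phi(C_*)=\beta K(1-t)-1=a$. For $C<C_*$, Taylor's formula gives

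$$\frac{a-\phi(C)}{(C_*-C)^2}=\int_0^1(1-\xi)\,\big|\phi''\big(C_*-\xi(C_*-C)\big)\big|\,d\xi .$$

Since $|\phi''|$ is increasing, the right-hand side increases with $C$. At $C=0$, the left-hand side equals $a/C_*^2$. With $p=(1-C/C_*)_+$, we obtain

$$B\le\phi(C)\le a(1-p^2).\tag{7}$$

This also holds for $C\ge C_*$, because $a$ is the maximum of $\phi$.

**Conclusion.** By (3) and Bernoulli's inequality,

$$\frac1\alpha=\frac1K\sum_{i=0}^{n}t^i\ge1-\frac{n(1-t)}2=1-\frac{C_*}2 .$$

So $\alpha C_*\ge2a$, and hence $\alpha C\ge2a(1-p)$. Together with (7), this yields

$$\alpha C(1-v)+av^2-B\ge a\big[2(1-p)(1-v)+v^2-1+p^2\big]=a(1-p-v)^2\ge0 .$$

This is (6). ∎

*Proof of Theorem 3.2.* Fix $x$ and $k$, and take $q$ from Lemma A.1. Let $j$ be the first index with $m_j(x)\ge q$. By Lemma A.1, we have $j\le k$, and the hypotheses of Lemma A.2 hold. Lemmas A.2 and A.3 give

$$\mathbb E_\Theta\big[1-m_T+c^{(T)}\big]\le\beta c^{(j)}+\alpha(1-q)\le\beta c^{(k)}+\alpha\big(1-\eta^{(k)}(x)+\epsilon(x)\big).$$

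The returned prediction has conditional error at most $1-m_T+\epsilon(x)$, which completes the proof. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.3

We pass from risks to curves by a standard supporting-line argument.

**Lemma A.4.** *Let $\mathcal E$ be the deferral curve of a class of rules that is closed under mixing and contains a rule of zero cost. Suppose that, for every $\lambda>0$, some rule $r$ in the class satisfies*

$$\mathrm{err}(r)+\lambda\,\mathrm{cost}(r)\le\alpha\,\mathrm{err}(s)+\lambda\beta\,\mathrm{cost}(s)+\kappa\quad\text{for all selectors }s .$$

*Then $\mathcal E(\beta b)\le\alpha\mathcal E^*(b)+\kappa$ for every $b>0$.*

*Proof.* The curve is finite, convex and non-increasing, so it has a subgradient $-\lambda\le0$ at $\beta b$. Every rule $r$ in the class then satisfies

$$\mathcal E(\beta b)\le\mathrm{err}(r)+\lambda\,\mathrm{cost}(r)-\lambda\beta b .$$

If $\lambda>0$, apply the hypothesis and take the infimum over selectors of cost at most $b$. If $\lambda=0$, apply it with multipliers tending to zero. ∎

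**Upper bounds.** For $\beta>1$, apply Theorem 3.2 to the costs $\lambda c^{(k)}$, set $k=s(x)$, and average over $x$. Lemma A.4 then gives Theorem 3.1(i). The case $\beta=1$ follows by letting $\beta\downarrow1$, since a convex curve is continuous at $b>0$.

For Corollary 3.3, take $t=1-1/K$, so that $\alpha=\beta=\rho_K$. Average Theorem 3.2 over $x$, with $k$ chosen by the Bayes-optimal selector. Some value of $\Theta$ has risk no larger than the average over $\Theta$.

**Lower bounds.** Let $\beta>1$. Take $x\in\{2,\dots,K+1\}$ with $\mathbb P(x>k)=t^{k-1}$ for $1\le k\le K$, and let $y=1$ always. Model $k$ predicts $1$ if $k\ge x$, and $2$ otherwise. Use population confidence and the costs $c^{(k)}=k-1$.

Consider a deterministic output-based rule, and let $N$ be the stage at which it stops on $x=K+1$. On any other input, it behaves in the same way until it meets a correct model. Hence

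$$\mathrm{err}\ge t^{N-1},\qquad\mathrm{cost}\ge\sum_{k<N}t^{k-1}=\frac{1-t^{N-1}}{1-t}.$$

Every output-based rule, randomised or not, therefore satisfies

$$\mathrm{err}+(1-t)\,\mathrm{cost}\ge1.\tag{8}$$

Now consider the selector that picks model $x$ when $x\le K$, and model 1 otherwise. It has the smallest possible error, $t^{K-1}$, and its cost is

$$b=\frac{1-t^{K-1}}{1-t}-(K-1)t^{K-1}>0 .$$

By (3),

$$\alpha t^{K-1}+\beta(1-t)b=\beta(1-t^K)=1.\tag{9}$$

By (8) and (9), every output-based rule of cost at most $\beta b$ has error at least $\alpha t^{K-1}=\alpha\mathcal E^*(b)$. This proves Theorem 3.1(ii) for $\beta>1$. The bound applies in particular to rules of cost at most $b$, and $\alpha\to K$ as $t\to0$. This settles $\beta=1$.

Finally, take $t=1-1/K$ and multiply the costs by $1-t$. Then (8) gives $R\ge1$, while (9) gives $0<\rho_KR^*\le1$. This completes the proof of Corollary 3.3. ∎

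### A.3 Proof of Proposition 3.4

By continuity, we may assume that $\beta>1$. By Lemma A.4, it is enough to prove the corresponding risk bounds for arbitrary costs. We use the fact that a label of probability at least $\frac12$ is a most probable label.

**(i)** First let $\beta\le\frac43$, so that $\alpha=\alpha_2(\beta)\ge\frac43\ge\beta$. Write $c=c^{(2)}$, $q=\eta^{(1)}(x)$, $u=1-q$ and $u'=1-\eta^{(2)}(x)$.

Let $G(q)$ be the value of $g_1$ in (1) for the increment $(c+q)/(1-q)$, and set $G(1)=0$. The function $G$ is continuous and non-increasing, and it vanishes for $q\ge\frac12$. So there is a random threshold that defers with probability $G(q)$. Its conditional risk is

$$\ell=(1-G)u+G(c+u').$$

If $q\ge\frac12$, then $\ell=u\le u'$. If $q<\frac12$, then $q\le u'\le1$. In this case we apply Lemma A.3 with $K=2$, $j=2$ and $v=1$, and multiply by $u$:

$$(1-G)u+G(c+q)\le\beta(c+q),\qquad G(c+q)\le(\alpha-1)u .$$

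It follows that

$$\ell\le u+G(c+q)\le\alpha u,\qquad \ell\le\beta(c+q)+(u'-q)\le\beta c+\alpha u' .$$

This gives the upper bound for $\beta\le\frac43$. For larger $\beta$, use $\alpha_2(\frac43)=\frac43$ and the monotonicity of the curve.

Theorem 3.1(ii) shows that the factor $\alpha_2(\beta)$ is necessary. To see that $\frac43$ is necessary, let three labels have probabilities $(\frac13,\frac23,0)$ on each of two equally likely inputs. Model 1 predicts label 1 on both. Model 2 predicts label 2 on one input and label 3 on the other. Every plain cascade has error $\frac23$, whereas the oracle attains $\frac12$.

**(ii)** Draw $N\in\{1,\dots,K\}$ with $\mathbb P(N>k)=g_k$. Use the threshold $\frac12$ before stage $N$ and $0$ at stage $N$. Fix $x$ and $k$.

If $\eta^{(k)}(x)\ge\frac12$, the cascade stops by stage $\min\{N,k\}$. When $N\ge k$, it returns a most probable label. Its conditional risk is therefore at most $L_k+1-\eta^{(k)}(x)\le\beta c^{(k)}+1-\eta^{(k)}(x)$.

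If $\eta^{(k)}(x)<\frac12$, its conditional risk is at most $1+W(1)\le\alpha\le2\alpha(1-\eta^{(k)}(x))$. ∎

### A.4 Proof of Theorem 4.1

**(a) implies (b).** Draw the list $\pi$ and, independently, draw $\Theta$. Use (2) along the list, with $g=1$ at every stage before the last. All these stages share one threshold.

For $\alpha\ge2$ and $0<v\le1$, we have $(1-v)(\alpha-1-v)\ge0$. Equivalently, $\alpha-(\alpha-1)/v\le v$. Thus $W(v)\le w(\pi)v$.

Fix $x$ and $k$, take $q$ from Lemma A.1, and let $v=\sqrt{(1-2q)_+}$. We claim that, for each list,

$$\mathbb E_\Theta\big[1-m_T+\text{cost paid}\big]\le Z_k(\pi)+\alpha(1-q)+\big(w(\pi)-\alpha+1\big)v.\tag{10}$$

Suppose that $\pi$ contains a model $l\succeq k$. By Lemma A.1, the confidence first reaches $q$ at a position $j$ no later than the first such model. Lemma A.2 applies with $L_j\le Z_k(\pi)$ and gives (10).

If $\pi$ contains no such model, the left-hand side of (10) is at most $1+w(\pi)=Z_k(\pi)$. The remaining terms on the right have a non-negative sum, because $v\le1-q$. So (10) holds here too.

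By (a), the average of (10) over $\pi$ is at most $\beta w_k+\alpha(1-q)$. As in Theorem 3.2, the conditional risk is then at most

$$\beta w_k+\alpha(1-\eta^{(k)}(x))+(1+\alpha)\epsilon(x).$$

Setting $k=s(x)$ and averaging proves (b) and the final assertions of the theorem.

**(b) implies (c).** Every confidence cascade is an output-based rule.

**(c) implies (a).** Suppose that (a) fails. There are finitely many lists, so the minimax theorem gives a probability vector $(p_0,\dots,p_K)$ such that every list satisfies

$$p_0\big(1+w(\pi)\big)+\sum_{k=1}^Kp_kZ_k(\pi)>\alpha p_0+\beta\sum_{k=1}^Kp_kw_k.\tag{11}$$

Let $x=k$ with probability $p_k$, and let $y=1$. Model $l$ predicts $1$ if $x\ne0$ and $l\succeq x$, and it predicts $2$ otherwise. This problem respects $\preceq$. For the selector with $s(0)=1$ and $s(k)=k$, the right-hand side of (11) equals $\alpha\,\mathrm{err}(s)+\beta\,\mathrm{cost}(s)$.

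Given a deterministic output-based rule, let $\pi$ be the list it runs on $x=0$. On $x=k$, it follows $\pi$ until it meets a correct model or the list ends. Its risk is thus at least the left-hand side of (11). Randomised rules are mixtures of these, so (c) fails. ∎

### A.5 Proof of Corollary 4.2

We verify condition (a) for arbitrary costs. The upper bounds then follow from Theorem 4.1 and Lemma A.4.

**Ordered models.** Let $U$ be uniform on $[0,1]$, and consider the grid $\{e^{i+U}:i\in\mathbb Z\}$. For every $z>0$, the expected sum of the grid points below $z$ is $\int_{-\infty}^{\ln z}e^\xi\,d\xi=z$.

For each grid point below $1$, select the highest-indexed model whose cost is at most that point. List these models in increasing order, without repetitions. The list starts with model 1, and $\mathbb E\,w(\pi)\le1$.

For $k\ge2$, the quantity $Z_k(\pi)$ is at most the sum of the grid points up to and including the first one that is at least $w_k$. Indeed, if that point is below $1$, it selects a model $l\ge k$. Otherwise it covers the penalty of $1$ in the definition of $Z_k$. The points being summed are those below $ew_k$, so $\mathbb E\,Z_k\le ew_k$. Hence (a) holds with $(\alpha,\beta)=(2,e)$.

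**Arbitrary models.** Sort the models by cost, and put $\beta=K/2$ and $S_l=\sum_{k\le l}w_k$. Let $l$ be the least index below $K$ with $1+S_l\le\beta w_{l+1}$, or let $l=K$ if there is none. For $i<l$, we have $1+S_{i+1}<(1+1/\beta)(1+S_i)$. Therefore

$$1+S_l\le(1+2/K)^{K-1}<e^2 .$$

After model 1, list models $2,\dots,l$ in increasing order of independent exponential variables with means $w_k^2$. For $2\le k\le l$,

$$\mathbb E\,Z_k=w_k+\sum_{2\le i\le l,\ i\ne k}\frac{w_iw_k^2}{w_i^2+w_k^2}\le\frac l2\,w_k\le\beta w_k .$$

For $k>l$, we have $Z_k=1+S_l\le\beta w_k$. Hence (a) holds with $(\alpha,\beta)=(e^2,K/2)$.

**Lower bounds.** Both examples have deterministic labels.

For (i), fix $\sigma>1$, put $n=K-1$, and let $w_{i+1}=\sigma^i$ for $1\le i\le n$. Draw $I\in\{1,\dots,n\}$ with $\mathbb P(I>i)=\sigma^{-i}$ for $0\le i<n$. Let exactly the models $I+1,\dots,K$ be correct. The oracle has zero error at cost $b=\mathbb E\,\sigma^I=1+n(\sigma-1)$.

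Consider a deterministic cascade with zero error. Let $i_0+1<\dots<i_d+1$ be the successive record indices in its list, so that $i_0=0$ and $i_d=n$. Using $z\ge e\ln z$, its cost is at least

$$\sum_{j=1}^d\sigma^{i_j}\,\mathbb P(I>i_{j-1})=\sum_{j=1}^d\sigma^{i_j-i_{j-1}}\ge e\,n\ln\sigma .$$

The ratio of this bound to $b$ tends to $e$ as $n\to\infty$ and then $\sigma\downarrow1$.

For (ii), give models $2,\dots,K$ unit cost, and let a uniformly random one of them be the only correct model. The oracle has zero error at cost $b=1$. Any cascade with zero error costs at least $K/2$.

In each example, deterministic cascades have only finitely many error–cost pairs. Their mixtures therefore have error bounded away from zero at any fixed budget below the stated cost bound. This proves that the budget factors are optimal.

Finally, scale the costs down until every deterministic cascade with positive error has larger risk than the best one with zero error. The same examples then give risk ratios approaching $e$ in (i), and at least $K/2$ in (ii). The upper bounds on the risk ratio are $\max\{2,e\}=e$ and $\max\{e^2,K/2\}$. The latter equals $K/2$ for $K\ge15$. ∎

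## B Limitations

The sharp constants concern population confidence, as does [1, Lemma 4.1]. For other confidences the guarantee includes $\epsilon$, which can be large even when each model is calibrated on average. One may replace $x$ throughout by any summary that determines all predictions and confidences, such as the outputs of all $K$ models. Both $\epsilon$ and the oracle are then defined relative to that summary.

Our bounds are worst-case statements, and the deferral curves allow randomised thresholds. We do not claim that the coefficient of $\epsilon$, or the error factors $2$ and $e^2$ in Corollary 4.2, are optimal.
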